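\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inst}{\ket{\mathrm{IN}}}
\newcommand{\ccc}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}

\title{Generic Advantage in PAC Learning from Quantum Data:\\ the Exponent is $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
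\maketitle

\begin{abstract}
Salmon, Strelchuk and Gur showed that a PAC learner which can run the circuit generating its data, forwards and backwards, needs only about $\epsilon^{-1/2}$ calls to reach error $\epsilon$, against $\epsilon^{-1}$ samples. Their theorem concerns Boolean functions of classical inputs. They asked whether a generic advantage extends to models such as quantum neural networks, where the inputs may be quantum states and the classifiers need not commute.

We show that an advantage survives, and that it is not quadratic. Any class of $2^d$ two-outcome measurements, on a Hilbert space of any dimension, can be learnt to excess error $\epsilon$ with
\[
O\left(d\left[\frac{1}{\epsilon^{2/3}}+\frac{\nu}{\epsilon^2}\right]\right)
\]
calls, where $\nu$ bounds the error of the best measurement in the class. For every $\nu$ and every $d\geq C\log^2(1/\epsilon)$, we prove a worst-case lower bound that matches this up to one logarithmic factor. In the realisable case, the optimal exponent is therefore $2/3$, strictly between those of Grover search and of sampling. Up to logarithmic factors, the same bounds hold for quantum neural networks with $d$ gates.
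\end{abstract}

\section{Introduction}
In probably approximately correct (PAC) learning \cite{Valiant}, a learner sees inputs drawn from an unknown distribution and labelled by an unknown member of a concept class $\ccc$. It must produce a rule that mislabels a fresh input with probability at most $\epsilon$. At constant confidence this takes $\Theta(d/\epsilon)$ examples, where $d$ is the VC dimension of $\ccc$ \cite{Blumer,Hanneke}. Supplying the examples in superposition \cite{BJ} does not change this rate \cite{AdW}.

Salmon, Strelchuk and Gur \cite{SSG} gave the learner a unitary $Q$ that prepares the superposition, together with $Q^\dag$. They proved that $O(d\epsilon^{-1/2}\log^9(1/\epsilon))$ calls then suffice for every class, and that $\Omega(d\epsilon^{-1/2})$ calls are needed. Isogai, Yoshida and Murao \cite{IYM} have since shown that the worst-case advantage disappears without $Q^\dag$.

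The access assumed in \cite{SSG} is particularly natural when the data are themselves quantum, such as ground states prepared by a circuit and labelled by their phase of matter. A classifier for such data is a two-outcome measurement, applied to a single copy of the input. Quantum neural networks \cite{CCL,Caro} are classes of this kind, and the last open problem in \cite{SSG} asks about generic advantages for them. The method of \cite{SSG} does not apply here. It uses Grover search to find inputs on which a hypothesis errs, and relies on these still being correctly labelled by the target. Conditioning a quantum state on the error of one measurement disturbs it, and the target may then err as well.

The sample complexity of learning measurement classes has been studied in \cite{HPS,MP,HS}. For $2^d$ measurements, threshold search \cite{BO} gives dimension-free bounds, and Chen, O'Donnell, Pelecanos and Wright \cite{COPW} recently obtained linear dependence on $d$. No algorithm that only uses copies of the data can beat $d/\epsilon$ in general, as classical problems are a special case. With $Q$ and $Q^\dag$, one can search the class, estimate all of its errors at once \cite{Huggins}, or perform tomography \cite{vACGN}. These methods cost a power of either $2^d$ or the Hilbert space dimension. We know of no earlier dimension-free bound for general measurement classes that is polynomial in $d$ and $o(1/\epsilon)$.

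\subsection{Our results}
We determine the worst-case query complexity of this problem, at every noise level, up to one logarithmic factor. The oracle $Q$ prepares an arbitrary purification of the labelled data. An $(\epsilon,\nu)$-learner is promised that the best classifier in $\ccc$ has error $\opt\leq\nu$. With probability at least $2/3$, it must output the description of a classifier with error at most $\opt+\epsilon$. The realisable case is $\nu=0$. As in \cite{SSG}, the output need not belong to $\ccc$, and we count only oracle calls.

\begin{theorem}\label{thm:upper}
Let $d\geq1$, $\epsilon\in(0,1]$ and $\nu\in[0,1]$. Every class of at most $2^d$ two-outcome measurements has an $(\epsilon,\nu)$-learner that makes
\begin{equation}\label{eqn:upper}
O\left(d\left[\frac{1}{\epsilon^{2/3}}+\frac{\nu}{\epsilon^2}\right]\right)
\end{equation}
calls to $Q$ and $Q^\dag$. The implied constant is absolute.
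\end{theorem}

So there is a generic polynomial advantage for quantum data. One might expect that a better algorithm would recover the exponent $1/2$. Our second theorem rules this out.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/32]$, $\nu\in[0,1]$ and $d\geq C\log^2(1/\epsilon)$. Then there is a class of at most $2^d$ projective measurements for which every $(\epsilon,\nu)$-learner makes
\begin{equation}\label{eqn:lower}
\Omega\left(\frac{d}{\log(d/\epsilon)}\left[\frac{1}{\epsilon^{2/3}}+\frac{\nu}{\epsilon^2}\right]\right)
\end{equation}
calls. This holds even if the learner may use $Q$, its inverse, transpose and conjugate, and their controlled versions.
\end{theorem}

Classical and quantum inputs have the same worst-case realisable sample complexity. The two theorems show that they have polynomially different query complexities; see Table \ref{tab:models}. They also show how noise erodes the advantage: the exponent remains $2/3$ up to $\nu=\epsilon^{4/3}$, and reaches $1$ at $\nu=\epsilon$. In Section \ref{sec:qnn}, we transfer both bounds to quantum neural networks.

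\subsection{Technical overview}
A small example explains the exponent. Suppose that the data with labels $0$ and $1$ contain, respectively, the components
\[
u_0=\sqrt q\,e_0+\sqrt p\,e_*-\tau e_1,\qquad u_1=\sqrt q\,e_1+\sqrt p\,e_*-\tau e_0,
\]
where $e_0,e_1,e_*$ are orthonormal. If $p=2\tau\sqrt q$, these are orthogonal, and perfect classification is possible. Now hide each of $e_0,e_1$ among $1/q$ other directions of the same weight. A learner that cannot find them has error about $p$, because both labels put weight $p$ on $e_*$. It can amplify the small components of amplitude $\tau$, at cost $1/\tau$. Alternatively, it can detect the coherence between $e_*$ and $e_y$. Since it does not know which direction to mark, this should cost $1/q$. The two costs balance at $\tau=q\approx p^{2/3}$.

To make this a lower bound, we use many blocks of this form, with hidden directions specified by $k$-wise independent keys. The state after $N$ calls has degree at most $2N$ in the keys. We show that, for independent keys, almost all of its weight has degree $O(qN)$. This property transfers to $k$-wise independent keys, so $\Omega(k/q)$ calls are needed to benefit from the class being small. The analysis is in the spirit of Zhandry's compressed oracles \cite{Zhandry19} and his use of limited independence \cite{Zhandry12}.

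The upper bound is a non-commutative form of boosting \cite{FS} with capped weights \cite{DW}. (The quantum boosting algorithms of \cite{AM,IdW} concern classical inputs.) The weights on examples become a pair of positive operators, one for each label. When we reweight the data by a linear map, we apply the same map to the subspaces that define the concepts. This keeps the problem realisable, which removes the obstacle described above. The penalty for a mistake becomes a weighted squared distance from a subspace.

Two further ingredients are needed. First, we replace the majority vote by an inequality, which says that vectors that are light for opposite labels are nearly orthogonal. Each round improves this inequality by a constant factor, and at the end it yields a single good measurement. Second, the weights reach $T^2$, so that a reweighted example costs $T$ calls, and we need about $dS$ examples, for parameters $T\leq S$. We put the expensive part of each example on a branch of probability about $1/S$, so that the whole batch costs $O(d(S+T))$ calls. The final error is $O(1/(T\sqrt S))$. This agrees with the example on setting $\tau=1/T$ and $q=1/S$.

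\subsection{Open problems}
Our bounds are worst-case over classes of a given size. It would be interesting to find a parameter of an individual class that determines its exponent. Our learner also uses unrestricted computation between calls, and we do not know which families of circuits admit a time-efficient version. Finally, we have not determined the dependence on the confidence, or whether the logarithm in \eqref{eqn:lower} can be removed.

\subsection{Organisation}
Section \ref{sec:prelims} defines the model and collects the tools we use. Section \ref{sec:grover} gives the quantum subroutine and Section \ref{sec:boost} the boosting argument. They are combined in Section \ref{sec:upper} to prove Theorem \ref{thm:upper}. We prove Theorem \ref{thm:lower} in Section \ref{sec:lower}, and treat quantum neural networks in Section \ref{sec:qnn}.

\section{Preliminaries}\label{sec:prelims}
All Hilbert spaces, including the workspaces of algorithms, are finite-dimensional. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\|a\|_G^2=\ip{a}{Ga}$ for an operator $G\succeq0$.

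Inputs are states on a space $\HH$. The oracle $Q$ is a unitary on $\mathbb{C}^2\otimes\HH\otimes\RR$, where the first factor holds the label and $\RR$ is a reference system. On a known state $\inst$ it acts as
\begin{equation}
Q\inst=\psi=\ket0\psi_0+\ket1\psi_1,
\end{equation}
and it is otherwise arbitrary. The labelled data are described by the operators $\rho_y=\tr_\RR\psi_y\psi_y^\dag$, whose traces sum to $1$. A \emph{classifier} is a POVM $E=(E_0,E_1)$ on $\HH$, and its error is
\begin{equation}
\err(E)=\tr(E_1\rho_0)+\tr(E_0\rho_1).
\end{equation}
A concept class $\ccc$ is a known set of classifiers, and $\opt=\inf_{c\in\ccc}\err(c)$. An $(\epsilon,\nu)$-learner must succeed for every oracle with $\opt\leq\nu$. Classical inputs correspond to diagonal concepts and to $\psi=\sum_x\sqrt{\mathcal D(x)}\ket{c(x)}\ket x\ket x$, which is the usual quantum example up to a known isometry.

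\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
Inputs & Resource & Complexity & Source\\ \hline
Classical & Copies of $\psi$, or $Q$ alone & $\Theta(d/\epsilon)$ & \cite{Hanneke,AdW,IYM}\\
Quantum & Copies of $\psi$, or $Q$ alone & $\Theta(d/\epsilon)$ & Lemma \ref{lem:select}, \cite{AdW,IYM}\\
Classical & $Q$ and $Q^\dag$ & $\widetilde\Theta(d/\epsilon^{1/2})$ & \cite{SSG}\\
Quantum & $Q$ and $Q^\dag$ & $\widetilde\Theta(d/\epsilon^{2/3})$ & Theorems \ref{thm:upper} and \ref{thm:lower}
\end{tabular}
\caption{Realisable learning of the hardest class of size $2^d$. Tildes hide polylogarithmic factors.}
\label{tab:models}
\end{table}

For upper bounds, we may assume that the concepts are projective. Indeed, append a qubit in the state $\ket0$ to the input, and replace $E_1$ by the projector
\[
\begin{pmatrix}E_1&\sqrt{E_0E_1}\\ \sqrt{E_0E_1}&E_0\end{pmatrix}.
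\]
This preserves all errors, and a classifier on the larger space compresses to one on $\HH$ with the same error. A concept $c$ is thus an orthogonal decomposition $\HH=V_0^c\oplus V_1^c$. We have
\begin{equation}
\err(c)=\dist(\psi,\mathcal V^c)^2,\qquad\text{where}\quad \mathcal V^c=\big((\ket0\otimes V_0^c)\oplus(\ket1\otimes V_1^c)\big)\otimes\RR .
\end{equation}

\begin{definition}\label{def:weights}
A \emph{weighting} is a pair $G=(G_0,G_1)$ of positive semidefinite operators on $\HH$. We identify it with $\sum_y\ket y\bra y\otimes G_y\otimes I_\RR$. Its \emph{mass} is
\[
w(G)=\ip{\psi}{G\psi}=\tr(G_0\rho_0)+\tr(G_1\rho_1).
\]
Given $G$, a number $S\geq1$ and a concept $c$, the \emph{penalty} $\Phi^c$ is the weighting defined by
\begin{equation}\label{eqn:penalty}
\|a\|_{\Phi_y^c}^2=\min_{v\in V_y^c}\left(\|a-v\|_{G_y}^2+S\|a-v\|^2\right).
\end{equation}
\end{definition}

The right side of \eqref{eqn:penalty} is a squared distance from a subspace in an inner product norm, so it is a positive semidefinite quadratic form in $a$. It is a shorted operator in the sense of \cite{AT}. Expanding $\psi$ in a basis of $\RR$ gives
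\begin{equation}\label{eqn:penaltymass}
w(\Phi^c)=\min_{v\in\mathcal V^c}\|\psi-v\|_{G+SI}^2 .
\end{equation}

We use two facts from \cite{BHMT}. Suppose that a unitary prepares a state whose component in a known ``good'' subspace has norm $\sin\theta$. First, $T$ Grover iterations multiply that component by $\sin((2T+1)\theta)/\sin\theta$. Each iteration uses the unitary and its inverse once. It can be controlled without controlling the unitary, since the two calls cancel when the reflection between them is switched off. Second, amplitude estimation followed by taking a median estimates $\sin\theta$ to within $\eta$, with failure probability $\delta$, using $O(\eta^{-1}\log(1/\delta))$ calls.

The last tool selects a good measurement from copies of a state. It is a multiplicative form of the information-theoretic threshold search of Chen, O'Donnell, Pelecanos and Wright \cite[Appendix A]{COPW}; see also \cite{JHL}. The method is theirs, and we include a proof of the form we need.

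\begin{lemma}\label{lem:select}
Let $0\preceq A_j\preceq I$ be at most $2^d$ operators, let $m\geq1$ and let $\lambda>0$. There is a measurement on $m$ copies of a state whose outcome $\hat\jmath$ satisfies, for every state $\omega$,
\begin{equation}\label{eqn:select}
\E\tr(A_{\hat\jmath}\,\omega)\leq(1+\lambda)\min_j\tr(A_j\omega)+\left(1+\frac1\lambda\right)\frac dm .
\end{equation}
\end{lemma}
\begin{proof}
The measurements form a compact convex set, on which the left side is affine. By the minimax theorem \cite{Sion}, it suffices to satisfy \eqref{eqn:select} on average over a known, finitely supported distribution of $\omega$. Let $j(\omega)$ be a minimiser, and consider the state $\E[\ket{j(\omega)}\bra{j(\omega)}\otimes\omega^{\otimes m}]$ on registers $JX_1\dots X_m$. Since $J$ is classical, the chain rule gives
\[
\sum_{k=0}^{m-1}I(J:X_{k+1}\mid X_1\dots X_k)=I(J:X_1\dots X_m)\leq d .
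\]
Fix a $k$ whose term is at most $d/m$.

Fawzi and Renner \cite{FR} proved that, for any state $\sigma_{ABC}$, there is a channel from $B$ to $BC$ which maps $\sigma_{AB}$ to a state $\sigma'$ with $\|\sqrt\sigma\sqrt{\sigma'}\|_1\geq2^{-I(A:C|B)/2}$. Apply this channel with $A=X_{k+1}$, $B=X_1\dots X_k$ and $C=J$, and measure $J$ to obtain $\hat\jmath$.

The test $\sum_j\ket j\bra j\otimes A_j$ on $JX_{k+1}$ accepts the true state with probability $u=\E\min_j\tr(A_j\omega)$. It accepts the recovered state with probability $u'=\E\tr(A_{\hat\jmath}\,\omega)$. By monotonicity of the fidelity,
\[
(\sqrt{u'}-\sqrt u)^2\leq2-2\left(\sqrt{uu'}+\sqrt{(1-u)(1-u')}\right)\leq2-2\cdot2^{-d/(2m)}\leq\frac dm .
\]
Hence $u'\leq(\sqrt u+\sqrt{d/m})^2\leq(1+\lambda)u+(1+1/\lambda)d/m$.
\end{proof}

\section{Amortised Grover subroutine}\label{sec:grover}
In this section, we find a concept whose penalty has small mass. Throughout Sections \ref{sec:grover}--\ref{sec:upper}, we fix $\kappa=1/64$.

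Let $T$ be a positive integer, let $1\leq S\leq T^2$, and let $G\preceq T^2I$ be a known weighting. Put $r=2T+1$. Using one ancilla qubit, define a known unitary $B$ with
\[
B\ket0a=\ket0\sqrt{I-\kappa^2G/r^2}\,a+\frac\kappa r\ket1\sqrt G\,a .
\]
Let $\chi$ be the result of $T$ Grover iterations on $B\ket0\psi$, where the good subspace is the one in which the ancilla is $1$. With a further \emph{flag} qubit in front, define
\begin{equation}
\phi=\sqrt{1-\mu}\,\ket0\ket0\psi+\sqrt\mu\,\ket1\chi,\qquad\mu=\frac1{S+1}.
\end{equation}
Preparing $\phi$ directly takes $2T+1$ calls. Many copies are cheaper on average, because few of their flags are raised. Truncating the Hamming weight of control qubits in this way is a device from \cite{CGMSY}.

\begin{lemma}\label{lem:batch}
A state within trace distance $1/10$ of $\phi^{\otimes m}$ can be prepared with $m+2T\lceil100\mu m\rceil$ calls.
\end{lemma}
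\begin{proof}
Let $k=\lceil100\mu m\rceil$. Prepare the normalised projection of $(\sqrt{1-\mu}\ket0+\sqrt\mu\ket1)^{\otimes m}$ onto strings of weight at most $k$. By Markov's inequality the discarded weight is at most $1/100$, so this changes the flag state by at most $1/10$ in trace distance.

Next, prepare $m$ registers in the state $\ket0\psi$. It remains to apply $B$ and the $T$ Grover iterations to each register whose flag is raised. For $l=1,\dots,k$, do the following, controlled on there being at least $l$ raised flags. Swap the register of the $l$th raised flag into a work register, apply the circuit there, and swap it back. Each value of $l$ costs $2T$ calls.
\end{proof}

Let $\Pi$ project onto the subspace in which the flag and the ancilla agree. Define a linear map into this subspace by
\begin{equation}
\Gamma a=\sqrt S\,\ket{00}a+\kappa\ket{11}\sqrt G\,a .
\end{equation}
For $c\in\ccc$, let $A_c$ project onto the orthogonal complement of $\Gamma\mathcal V^c$ inside the range of $\Pi$.

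\begin{algorithm}\label{alg:weak}\leavevmode\\
\textbf{Input:} $T$, $S$ and $G$ as above.\\
\textbf{Output:} A concept $c\in\ccc$.
\begin{enumerate}
\item Set $m=\lceil d/(\mu\kappa^6)\rceil$, and approximately prepare $\phi^{\otimes m}$ using Lemma \ref{lem:batch}.
\item Apply the measurement of Lemma \ref{lem:select} for the operators $A_c$, with $\lambda=1$. Output the result.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:weak}
Algorithm \ref{alg:weak} makes $O(d(S+T))$ calls. If $w(G)\leq1$ and $2T^2\opt\leq\kappa^6$, then with probability at least $4/5$ its output satisfies $w(\Phi^c)\leq\kappa^2/4$.
\end{theorem}
\begin{proof}
We have $m=O(dS)$ and $\mu m=O(d)$, which gives the number of calls.

The good component of $B\ket0\psi$ has norm $\sin\theta=\kappa\sqrt{w(G)}/r$, so $r\theta\leq\pi\kappa/2$. The good component of $\chi$ is therefore $u\kappa\ket1\sqrt G\psi$, where
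\[
1\geq u=\frac{\sin r\theta}{r\sin\theta}\geq1-\frac{(r\theta)^2}6\geq1-\kappa^2 .
\]
(If $\theta=0$, take $u=1$.) Since $1-\mu=\mu S$, it follows that $\|\Pi\phi-\sqrt\mu\,\Gamma\psi\|\leq\sqrt\mu\,\kappa^3$. Write $\Delta_c=\|A_c\Gamma\psi\|=\dist(\Gamma\psi,\Gamma\mathcal V^c)$. Then, for every $c$,
\begin{equation}\label{eqn:Delta1}
\left|\mu^{-1/2}\|A_c\phi\|-\Delta_c\right|\leq\kappa^3 .
\end{equation}
Moreover, $\Gamma^\dag\Gamma=SI+\kappa^2G$ lies between $\kappa^2(G+SI)$ and $2T^2I$. By \eqref{eqn:penaltymass},
\begin{equation}\label{eqn:Delta2}
\kappa^2w(\Phi^c)\leq\Delta_c^2\leq2T^2\err(c).
\end{equation}

The best concept thus has $\Delta_c\leq\kappa^3$ and $\|A_c\phi\|^2\leq4\mu\kappa^6$. Given exact copies of $\phi$, Lemma \ref{lem:select} returns a concept with $\E\|A_c\phi\|^2\leq10\mu\kappa^6$. With probability at least $9/10$ it has $\|A_c\phi\|\leq10\sqrt\mu\,\kappa^3$, and the approximate preparation lowers this probability by at most $1/10$. In that event, \eqref{eqn:Delta1} gives $\Delta_c\leq11\kappa^3$, and \eqref{eqn:Delta2} gives $w(\Phi^c)\leq121\kappa^4\leq\kappa^2/4$.
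\end{proof}

\section{Boosting with operator weights}\label{sec:boost}
This section makes no oracle calls. We define the invariant that replaces the margin of a majority vote, show that any concept can be used to improve it, and then extract a classifier from it.

\begin{definition}
A weighting $G$ is \emph{$(\alpha,\beta)$-separating} if, for all $a,b\in\HH$,
\begin{equation}\label{eqn:sep}
|\ip ab|\leq\alpha\big(\|a\|_{G_0}\|b\|+\|a\|\|b\|_{G_1}\big)+\beta\|a\|_{G_0}\|b\|_{G_1}.
\end{equation}
\end{definition}

Given $T$, $S$, a weighting $G$ and a concept $c$, our update rule is
\begin{equation}\label{eqn:update}
G'=\tfrac14G+\kappa^{-2}\Phi^c,\qquad G^+=\min(G',4T^2),
\end{equation}
where the minimum is applied to each eigenvalue.

\begin{lemma}\label{lem:step}
If $G$ is $\big(\frac2T,\frac2{T\sqrt S}\big)$-separating, then $G^+$ is $\big(\frac1T,\frac1{2T\sqrt S}\big)$-separating, for every concept $c$.
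\end{lemma}
\begin{proof}
Put $\alpha=2/T$ and $\beta=\alpha/\sqrt S$. We first consider $G'$. Fix $a,b$, and write $x=\|a\|_{G_0'}$ and $z=\|b\|_{G_1'}$. Then $\|a\|_{G_0}\leq2x$ and $\|b\|_{G_1}\leq2z$. By \eqref{eqn:penalty}, there are vectors $e,f$ with $a-e\in V_0^c$, $b-f\in V_1^c$ and
\[
\|e\|_{G_0}\leq\kappa x,\qquad\|e\|\leq\frac{\kappa x}{\sqrt S},\qquad\|f\|_{G_1}\leq\kappa z,\qquad\|f\|\leq\frac{\kappa z}{\sqrt S}.
\]
As $V_0^c\perp V_1^c$, we have $\ip ab=\ip eb+\ip af-\ip ef$. Applying \eqref{eqn:sep} to each term gives
\begin{align*}
|\ip eb|&\leq\kappa\alpha x\|b\|+4\kappa\beta xz,\\
|\ip af|&\leq\kappa\alpha\|a\|z+4\kappa\beta xz,\\
|\ip ef|&\leq3\kappa^2\beta xz .
\end{align*}
So $G'$ is $(\kappa\alpha,11\kappa\beta)$-separating.

We now account for the cap. Write $a=a'+a''$, where $a''$ is the component in the eigenspaces of $G_0'$ with eigenvalue above $4T^2$. Then
\[
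\|a'\|\leq\|a\|,\qquad\|a'\|_{G_0'}\leq\|a\|_{G_0^+},\qquad\|a''\|\leq\frac{\|a\|_{G_0^+}}{2T}.
\]
Split $b$ in the same way using $G_1'$, so that $\ip ab=\ip{a'}{b'}+\ip{a''}{b}+\ip{a'}{b''}$. Bound the first term by the separation of $G'$, and the other two by Cauchy--Schwarz. This shows that $G^+$ is $(\kappa\alpha+\frac1{2T},11\kappa\beta)$-separating. Finally, $\kappa\alpha+\frac1{2T}\leq\frac1T$ and $11\kappa\leq\frac14$.
\end{proof}

The next lemma is the reason for the form of \eqref{eqn:sep}. The cap prevents $\alpha$ from falling below order $1/T$, but only $\alpha^2$ enters the error.

\begin{lemma}\label{lem:classifier}
Let $G$ be $(\alpha,\beta)$-separating. There is a classifier $E$, depending only on $G,\alpha,\beta$, such that $\err(E)\leq(2\alpha^2+\beta)\,w(G)$ for all data $(\rho_0,\rho_1)$.
\end{lemma}
\begin{proof}
The difference of the two sides is affine in $E$ and in $(\rho_0,\rho_1)$, and both range over compact convex sets. By the minimax theorem, we may let $E$ depend on the data.

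We take the Helstrom measurement \cite{Helstrom}. Write $\rho_0-\rho_1=N_0^2-N_1^2$, where $N_0,N_1\succeq0$ have orthogonal supports. Let $E_0$ project onto the support of $N_0$, so that $E_1N_0=E_0N_1=0$. With $A=\sqrt{\rho_0}$ and $B=\sqrt{\rho_1}$, the error is
\[
e=\|E_1A\|_2^2+\|E_0B\|_2^2 .
\]
Since $AA^\dag+N_1N_1^\dag=BB^\dag+N_0N_0^\dag$, there is a unitary $U$ on $\HH\oplus\HH$ such that the block rows satisfy $(A\;\;N_1)=(B\;\;N_0)U$. Let $W$ be the upper left block of $U$, so that $\|W\|\leq1$. Multiply this identity on the left by $E_1$, and the identity $(B\;\;N_0)=(A\;\;N_1)U^\dag$ by $E_0$. We obtain
\[
E_1A=E_1BW,\qquad E_0B=E_0AW^\dag .
\]
Inserting $I=E_0+E_1$ then gives
\begin{equation}\label{eqn:W}
\tr(A^\dag BW)=e,\qquad\|BW\|_2^2\leq e,\qquad\|AW^\dag\|_2^2\leq e .
\end{equation}

Take a singular value decomposition $W=\sum_ks_kz_kx_k^\dag$, with orthonormal bases $(x_k)$, $(z_k)$ and $0\leq s_k\leq1$. Put $a_k=Ax_k$ and $b_k=Bz_k$. Then \eqref{eqn:W} reads
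\[
\sum_ks_k\ip{a_k}{b_k}=e,\qquad\sum_ks_k^2\|b_k\|^2\leq e,\qquad\sum_ks_k^2\|a_k\|^2\leq e .
\]
Also $\sum_k\|a_k\|_{G_0}^2=w_0$ and $\sum_k\|b_k\|_{G_1}^2=w_1$, where $w_y=\tr(G_y\rho_y)$. Apply \eqref{eqn:sep} to each pair $a_k,b_k$, and use Cauchy--Schwarz:
\[
e\leq\alpha\sqrt e\,(\sqrt{w_0}+\sqrt{w_1})+\beta\sqrt{w_0w_1}\leq\frac e2+\alpha^2w(G)+\frac\beta2w(G).
\]
Rearranging proves the claim.
\end{proof}

The conclusion is equivalent to $E_{1-y}\preceq(2\alpha^2+\beta)G_y$ for $y=0,1$. The learner can therefore find $E$ from $G$ by solving a semidefinite feasibility problem.

\section{Upper bound on learning from quantum data}\label{sec:upper}
We now alternate the subroutine of Section \ref{sec:grover} with the update of Section \ref{sec:boost}. Since $G^+\preceq4T^2I$, the quantity $w(G^+)/(4T^2)$ is the probability that a known test accepts $\psi$. Amplitude estimation therefore distinguishes $w(G^+)\leq1/2$ from $w(G^+)>1$, with failure probability $\delta$, in $O(T\log(1/\delta))$ calls. We call this the \emph{mass test}; it accepts in the first case.

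\begin{algorithm}\label{alg:main}\leavevmode\\
\textbf{Input:} $T=2^L$ with $L\geq1$, and $S\in[T,T^2]$.\\
\textbf{Output:} A classifier.
\begin{enumerate}
\item Set $G=(I,I)$, $T_t=2^t$ and $S_t=S^{t/L}$.
\item For $t=0,\dots,L-1$, put $s=L-t$ and do the following.
\begin{enumerate}
\item Run Algorithm \ref{alg:weak} on $(T_t,S_t,G)$ independently $s+1$ times. Form the update $G^+$ in \eqref{eqn:update} for each output, with parameters $T_t,S_t$.
\item Apply the mass test to each $G^+$, with failure probability $2^{-s}/(10(s+1))$. Replace $G$ by an accepted $G^+$. If there is none, stop and output any classifier.
\end{enumerate}
\item Output the classifier of Lemma \ref{lem:classifier}, with $\alpha=2/T$ and $\beta=2/(T\sqrt S)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm \ref{alg:main} makes $O(dS)$ calls. If $2T^2\opt\leq\kappa^6$, then with probability at least $2/3$ its output has error at most $10/(T\sqrt S)$.
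\end{theorem}
\begin{proof}
Note that $T_t\leq S_t\leq T_t^2$ and $2\leq S_{t+1}/S_t\leq4$. After $t$ rounds, $G\preceq T_t^2I$ and $G$ is $(2/T_t,2/(T_t\sqrt{S_t}))$-separating. This is clear for $t=0$, and Lemma \ref{lem:step} gives the inductive step.

Initially $w(G)=1$. Suppose that $w(G)\leq1$ at the start of a round. By Theorem \ref{thm:weak}, each run gives $w(G^+)\leq w(G')\leq1/2$ with probability at least $4/5$. If some run does so and all mass tests are correct, the round ends with $w(G)\leq1$. The probability that this ever fails is at most
\[
\sum_{s\geq1}\left(5^{-(s+1)}+2^{-s}/10\right)=\frac3{20}.
\]
Otherwise, Lemma \ref{lem:classifier} bounds the error by $8/T^2+2/(T\sqrt S)\leq10/(T\sqrt S)$.

Round $t$ makes $O(sdS_t+s^2T_t)$ calls. As $T_t\leq S_t\leq2^{-s}S$, the total is $O(dS)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose first that $\epsilon\leq1/8$ and $\nu\leq\kappa^6\epsilon/80$. Then
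\[
T_*:=\min\left\{(10/\epsilon)^{2/3},\ \kappa^3/\sqrt{2\nu}\right\}\geq2\sqrt{10/\epsilon},
\]
where the second entry is infinite if $\nu=0$. Let $T$ be the power of two in $(T_*/2,T_*]$, and let $S=100/(\epsilon T)^2$. From $\sqrt{10/\epsilon}\leq T\leq(10/\epsilon)^{2/3}$ we get $T\leq S\leq T^2$. Also $2T^2\nu\leq\kappa^6$. Theorem \ref{thm:main} gives error at most $\epsilon$, and $S\leq400/(\epsilon T_*)^2=O(\epsilon^{-2/3}+\nu/\epsilon^2)$.

In the remaining cases, $1/\epsilon=O(\epsilon^{-2/3}+\nu/\epsilon^2)$, and copies of $\psi$ suffice. Apply Lemma \ref{lem:select} to the projectors onto $(\mathcal V^c)^\perp$, with
\[
\lambda=\frac{\epsilon}{6(\nu+\epsilon)},\qquad m=\left\lceil\frac{6(1+1/\lambda)d}{\epsilon}\right\rceil=O\left(\frac{d(\nu+\epsilon)}{\epsilon^2}\right).
\]
The excess error is non-negative and has mean at most $\epsilon/3$. Markov's inequality completes the proof.
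\end{proof}

\section{Lower bound on learning from quantum data}\label{sec:lower}
We begin with a single block. Let $M\geq2$ be a power of two, $0<p\leq1/4$ and $0\leq\tau\leq1/M$. Put $q=(1-p-\tau^2)/M$, so that $q\geq1/(2M)$. Let $\mathcal K$ have an orthonormal basis consisting of $\ket*$ and the vectors $\ket{y,j}$, for $y\in\{0,1\}$ and $j\in[M]$.

A \emph{key} is a triple $h=(i,\sigma_0,\sigma_1)\in[M]\times\{\pm1\}^2$. For a key $h$, a label $y$ and signs $g=(g_0,\dots,g_M)$, define
\begin{align}
u_y&=\sqrt q\,\sigma_y\ket{y,i}+\sqrt p\,\ket*-\tau\sigma_{1-y}\ket{1-y,i},\\
\varphi(h,y,g)&=g_0u_y+\sqrt q\sum_{j\in[M]\setminus\{i\}}g_j\ket{y,j}.
\end{align}
The vector $\varphi(h,y,g)$ has norm $1$. Let $c_h$ be the projective classifier that outputs $y$ on $\ket{y,j}$ for $j\neq i$, and performs the Helstrom measurement for $u_0,u_1$ on the remaining three dimensions. Both $u_y$ have squared norm $r=q+p+\tau^2$, and their inner product is $p-2\tau\sqrt q$. So, for all $y$ and $g$, the probability that $c_h$ mislabels $\varphi(h,y,g)$ is
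\begin{equation}
e^*=\frac12\left(r-\sqrt{r^2-(p-2\tau\sqrt q)^2}\right).
\end{equation}

\begin{lemma}\label{lem:params}
For $\epsilon\leq1/32$ and $\nu\in[0,1]$, the parameters can be chosen so that
\[
e^*=p/2-2\epsilon\leq\nu,\qquad M\leq\epsilon^{-2},\qquad M=\Omega(\epsilon^{-2/3}+\nu/\epsilon^2).
\]
\end{lemma}
\begin{proof}
Decreasing $\nu$ by a constant factor, we may assume that $\nu\leq1/16$. We give two choices, and use the one with the larger $M$.

For the first, let $p=4\epsilon$ and let $M$ be the largest power of two not exceeding $p^{-2/3}$. As $\tau$ goes from $0$ to $1/M$, the quantity $2\tau\sqrt q$ goes continuously from $0$ to at least $M^{-3/2}\geq p$. Choose $\tau$ with $2\tau\sqrt q=p$. Then $e^*=0$.

The second is needed only if $\nu\geq16\epsilon^2$. Let $\tau=0$ and let $M$ be the largest power of two not exceeding $\nu/(8\epsilon^2)$. Choose $p\in(0,1/4]$ with $p=4\epsilon+8\epsilon^2/q$. This is possible by continuity, as the right side is positive and at most $4\epsilon+2\nu\leq1/4$ throughout $[0,1/4]$. Then $r^2-p^2=(q+4\epsilon)^2$, so $e^*=p/2-2\epsilon=4\epsilon^2/q\leq8\epsilon^2M\leq\nu$.
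\end{proof}

Fix these parameters. Let $n$ be the least power of two with $n\geq3600\,d^5\epsilon^{-12}$, and set
\begin{equation}\label{eqn:K}
K=\left\lfloor\frac d{82\log_2n}\right\rfloor,\qquad N=KM .
\end{equation}
Then $N\leq d/\epsilon^2$. If the constant $C$ in Theorem \ref{thm:lower} is large enough, then $K$ is at least a large multiple of $\log(1/\epsilon)$, and $2^K/K\geq40\epsilon^{-3}$. Consequently
\begin{equation}\label{eqn:gamma}
\gamma:=2^{1-K}+\frac{3N^{3/2}}{\sqrt n}\qquad\text{satisfies}\qquad5N\gamma\leq\frac\epsilon2 .
\end{equation}
We will show that $N$ calls do not suffice.

Take $\HH=\mathbb C^n\otimes\mathcal K$, and let $\RR$ have basis $\ket0,\dots,\ket n$. An instance is a list $\omega=(\omega_x)_{x\in[n]}$, where $\omega_x=(h_x,y_x,g_x)$. Its state is
\begin{equation}
\psi=\frac1{\sqrt n}\sum_{x\in[n]}\psi^{(x)},\qquad\psi^{(x)}=\ket{y_x}\otimes\ket x\varphi(\omega_x)\otimes\ket x_\RR .
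\end{equation}
Let $\inst$ be a basis state whose reference is $\ket0$, and define
\begin{equation}
Q=I-\xi\xi^\dag,\qquad\xi=\inst-\psi .
\end{equation}
As $\|\xi\|^2=2$, this is a reflection that sends $\inst$ to $\psi$. It is real and symmetric, so it equals its inverse, transpose and conjugate.

We use two distributions on instances. Under $\mathcal U$, all keys, labels and signs are independent and uniform. Under $\mathcal P$, we identify $[n]$ with $\mathbb F_n$, choose a uniform polynomial of degree less than $82K$, and let $h_x$ be the first $\log_2(4M)$ bits of its value at $x$. The labels and signs remain independent and uniform. Under $\mathcal P$, any $82K$ keys are independent and uniform. The class $\ccc$ consists of the classifiers $\bigoplus_xc_{h_x}$ arising from these polynomials. It has at most $n^{82K}\leq2^d$ members, and $\opt\leq e^*\leq\nu$ on the support of $\mathcal P$.

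Consider an algorithm making $N$ calls. After deferring measurements, its states are vector-valued functions of $\omega$, with $\Psi_0$ constant and
\[
\Psi_{t+1}=U_{t+1}Q\Psi_t
\]
for fixed unitaries $U_t$. A controlled call replaces $\xi\xi^\dag$ by $\xi\xi^\dag\otimes P$ for a fixed projector $P$, which affects none of the estimates below.

For a vector-valued function $F$, write $\|F\|_{\mathcal U}^2=\E_{\mathcal U}\|F(\omega)\|^2$, and similarly for $\mathcal P$. Norms, distances and orthogonality of functions refer to $\mathcal U$ unless stated otherwise. We say that $F$ has \emph{degree} at most $t$ if it is a sum of functions that each depend on at most $t$ of the $\omega_x$. It has \emph{key degree} at most $t$ if it is a sum of functions that each depend on at most $t$ keys, and arbitrarily on the labels and the signs $g_x$. In both senses, $Q$ has degree at most $2$.

Let $\E_x$ average over $\omega_x$, and let $D_x=1-\E_x$. If $F$ and $Z_1,\dots,Z_n$ have degree at most $t$, then
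\begin{equation}\label{eqn:ES}
\sum_x\|D_xF\|^2\leq t\|F\|^2,\qquad\Big\|\sum_xD_xZ_x\Big\|^2\leq t\sum_x\|Z_x\|^2 .
\end{equation}
To see this, use the orthogonal (Efron--Stein) decomposition into components indexed by sets $X\subseteq[n]$ \cite[Chapter 8]{ODonnell}. Only sets of size at most $t$ occur, and $D_x$ keeps exactly those containing $x$. The first inequality is immediate. The second is Cauchy--Schwarz within each component.

Up to constant factors, the non-zero coordinates of $\psi^{(x)}$ are among the following functions of $\omega_x=(i,\sigma_0,\sigma_1,y,g)$, where $b\in\{0,1\}$ and $j\in[M]$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Type & Function & Average over the key\\ \hline
shared & $\mathbf 1_{y=b}\,g_0$ & $\mathbf 1_{y=b}\,g_0$\\
ordinary & $\mathbf 1_{y=b}\,(g_j\mathbf 1_{i\neq j}+g_0\sigma_b\mathbf 1_{i=j})$ & $(1-1/M)\,\mathbf 1_{y=b}\,g_j$\\
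rare & $\mathbf 1_{y=b}\,g_0\sigma_{1-b}\mathbf 1_{i=j}$ & $0$
\end{tabular}
\end{center}
These functions have mean zero and are pairwise orthogonal, and the same is true of their averages over the key. A \emph{monomial} of length $l$ is a product of $l$ such functions, belonging to $l$ distinct blocks $x$. Let $\mathcal S_t$ be the span, with vector coefficients, of the monomials of length at most $t$. Because there are many blocks, the algorithm stays close to these spaces.

\begin{lemma}\label{lem:distinct}
For $t\leq N$, we have $\dist(\Psi_t,\mathcal S_t)\leq3N^{3/2}/\sqrt n$.
\end{lemma}
\begin{proof}
Fixed unitaries preserve $\mathcal S_t$, and $Q$ preserves norms. By induction, it suffices to show that $\dist(\xi\xi^\dag F,\mathcal S_{t+1})\leq3\sqrt{N/n}$ whenever $t<N$, $F\in\mathcal S_t$ and $\|F\|\leq1$.

Put $Z_x=(\psi^{(x)})^\dag F$, so that $\xi^\dag F=\bra{\mathrm{IN}}F-n^{-1/2}\sum_xZ_x$. The $\psi^{(x)}$ are orthonormal for each $\omega$, so $\sum_x\|Z_x\|^2\leq1$. Each $Z_x$ has degree at most $t+1$. Also $\E_xZ_x\in\mathcal S_t$, because averaging removes all dependence on $\omega_x$ and leaves the other factors of each monomial unchanged. By \eqref{eqn:ES},
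\[
\dist(\xi^\dag F,\mathcal S_t)\leq n^{-1/2}\Big\|\sum_xD_xZ_x\Big\|\leq\sqrt{N/n}.
\]
Let $F'$ be the orthogonal projection of $\xi^\dag F$ onto $\mathcal S_t$, so that $\|F'\|\leq\sqrt2$. Both $\inst\otimes F'$ and $\psi^{(x)}\otimes\E_xF'$ lie in $\mathcal S_{t+1}$. Using \eqref{eqn:ES} again,
\[
\dist(\xi\otimes F',\mathcal S_{t+1})^2\leq\frac1n\Big\|\sum_x\psi^{(x)}\otimes D_xF'\Big\|^2=\frac1n\sum_x\|D_xF'\|^2\leq\frac{2N}n .
\]
As $\|\xi\|=\sqrt2$, the total distance is at most $2\sqrt{2N/n}\leq3\sqrt{N/n}$.
\end{proof}

The next lemma is the main step. It says that the effective key degree is smaller than the number of calls by a factor of order $M$.

\begin{lemma}\label{lem:keydegree}
For $t\leq N$, there is a function $F_t$ of key degree at most $39K$ with $\|\Psi_t-F_t\|_{\mathcal U}\leq\gamma$.
\end{lemma}
\begin{proof}
We first limit the number of rare factors. Let $z_x$ be the sign $\sigma_{1-y}$ of block $x$. It is uniform and independent of the other variables $(i,y,\sigma_y,g)$ of that block. Write $\psi=\psi'+\psi''$, where $\psi''$ contains the rare coordinates. Then $\psi'$ does not depend on $z$, while $\psi''$ is linear in $z$ and has norm $\tau$.

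Let $\xi'=\inst-\psi'$ and $Q'=I-\xi'\xi'^\dag$. For every $\omega$, we have $\|Q'\|\leq1$ and $\|Q-Q'\|\leq2\sqrt2\,\tau\leq3/M$. Moreover, $Q-Q'$ has degree at most $2$ in $z$. Expand each call as $Q'+(Q-Q')$. The terms of $\Psi_t$ with more than $17K$ factors $Q-Q'$ have total norm at most
\[
\sum_{l>17K}\binom Nl\left(\frac3M\right)^l\leq\sum_{l>17K}\left(\frac{3\mathrm eK}l\right)^l\leq\sum_{l>17K}2^{-l}\leq2^{-K}.
\]
So $\Psi_t$ is within $2^{-K}$ of the space of functions of degree at most $34K$ in $z$.

Project $\Psi_t$ onto $\mathcal S_t$ and then onto this space, and call the result $F$. Then $\|F\|\leq1$ and, by Lemma \ref{lem:distinct},
\[
\|\Psi_t-F\|\leq2^{-K}+3N^{3/2}/\sqrt n .
\]
Each monomial is homogeneous in $z$, of degree equal to its number of rare factors. So $F$ is a combination of monomials of length at most $N$, each with at most $34K$ rare factors.

Now let $\E_{h_x}$ average over the key $h_x$ alone, and put $\Lambda=\prod_x(2-\E_{h_x})$. In the orthogonal decomposition with respect to the keys, $\Lambda$ acts as $2^l$ on components of key degree exactly $l$. By the orthogonality relations noted below the table, distinct monomials $f,f'$ satisfy
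\[
\ip f{f'}=\ip f{\Lambda f'}=0 .
\]
The ratio $\ip f{\Lambda f}/\|f\|^2$ is a product over the factors of $f$. A shared factor contributes $1$, a rare factor contributes $2$, and an ordinary factor contributes $2-(1-1/M)^2\leq1+2/M$. Hence
\[
\ip F{\Lambda F}\leq(1+2/M)^N\,2^{34K}\leq\mathrm e^{2K}2^{34K}\leq2^{37K}.
\]
The components of $F$ of key degree above $39K$ therefore have total squared norm at most $2^{-2K}$. Removing them gives $F_t$.
\end{proof}

The true state has large key degree, so we cannot directly compare its behaviour under $\mathcal U$ and $\mathcal P$. We compare the error made at each step instead.

\begin{lemma}\label{lem:transfer}
We have $\|\Psi_N-F_N\|_{\mathcal P}\leq2N\gamma$.
\end{lemma}
\begin{proof}
If $F$ has key degree at most $41K$, then $\omega\mapsto\|F(\omega)\|^2$ has key degree at most $82K$. Thus
\begin{equation}\label{eqn:samenorm}
\|F\|_{\mathcal P}=\|F\|_{\mathcal U}.
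\end{equation}
Take $F_0=\Psi_0$. The function $F_{t+1}-U_{t+1}QF_t$ has key degree at most $39K+2\leq41K$. Its $\mathcal U$-norm is at most $2\gamma$ by Lemma \ref{lem:keydegree}, and so is its $\mathcal P$-norm by \eqref{eqn:samenorm}. Since $U_{t+1}Q$ is unitary for every $\omega$,
\[
\|\Psi_{t+1}-F_{t+1}\|_{\mathcal P}\leq\|\Psi_t-F_t\|_{\mathcal P}+2\gamma .
\]
Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that the algorithm is an $(\epsilon,\nu)$-learner. It ends with a projective measurement $\{P_o\}$, and outputs a classifier $E^o$ on outcome $o$. Write $\err_\omega$ for the error on instance $\omega$, and $\overline{\err}(E)=\E_{\mathcal U}\err_\omega(E)$ for a fixed classifier $E$.

The coordinate functions are orthogonal, so $\E_{\mathcal U}\rho_y$ is diagonal. For both labels, it dominates $\frac p{2n}I_n\otimes\ket*\bra*$. Hence $\overline{\err}(E)\geq p/2$ for every $E$. Define
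\[
Y(\omega)=\sum_o\big(\err_\omega(E^o)-\overline{\err}(E^o)\big)P_o .
\]
On the support of $\mathcal P$, the output has error at most $e^*+\epsilon=p/2-\epsilon$ with probability at least $2/3$. Therefore
\begin{equation}\label{eqn:Ylarge}
\|Y\Psi_N\|_{\mathcal P}\geq\sqrt{2/3}\,\epsilon .
\end{equation}

The reference holds a copy of $x$, so $\err_\omega(E)$ is the average of the errors in the $n$ blocks. Thus $Y=\frac1n\sum_xY_x$, where $Y_x$ depends only on $\omega_x$, has operator norm at most $1$, and satisfies $\E_xY_x=0$. The last property gives
\[
Y_x\Psi_N=\E_x(Y_xD_x\Psi_N)+D_x(Y_x\Psi_N).
\]
Now $\Psi_N$ has degree at most $2N$. Sum over $x$, and apply Cauchy--Schwarz and the first inequality of \eqref{eqn:ES} to the first terms, and the second inequality to the others:
\[
\|Y\Psi_N\|_{\mathcal U}\leq\frac{\sqrt{2Nn}+\sqrt{(2N+1)n}}n\leq4\sqrt{N/n}\leq2\gamma .
\]
The function $YF_N$ has key degree at most $39K+1$, so \eqref{eqn:samenorm} applies to it. By Lemmas \ref{lem:transfer} and \ref{lem:keydegree}, and then \eqref{eqn:gamma},
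\[
\|Y\Psi_N\|_{\mathcal P}\leq2N\gamma+\|YF_N\|_{\mathcal U}\leq2N\gamma+3\gamma\leq\epsilon/2 .
\]
This contradicts \eqref{eqn:Ylarge}. Every learner therefore makes more than $N=KM$ calls, and \eqref{eqn:K} and Lemma \ref{lem:params} give \eqref{eqn:lower}.
\end{proof}

\section{Application to quantum neural networks}\label{sec:qnn}
Let $\ccc_{\ell,s}$ be the class of classifiers on $\ell$ qubits that append ancillas in the state $\ket0$, apply at most $s$ arbitrary two-qubit gates in arbitrary positions, and measure one qubit. A quantum neural network with $s$ gates is a subset of this class.

\begin{corollary}
Let $\epsilon\in(0,1/32]$ and $\nu\in[0,1]$. Every subset of $\ccc_{\ell,s}$ has an $(\epsilon,\nu)$-learner making
\[
O\left(s\log(\ell s/\epsilon)\left[\frac1{\epsilon^{2/3}}+\frac\nu{\epsilon^2}\right]\right)
\]
calls. Conversely, there is an absolute constant $C'$ such that, if $s\geq C'\log^3(1/\epsilon)$ and $\ell\geq C'\log(s/\epsilon)$, then every $(\epsilon,\nu)$-learner for $\ccc_{\ell,s}$ makes
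\[
\Omega\left(\frac s{\log^2(s/\epsilon)}\left[\frac1{\epsilon^{2/3}}+\frac\nu{\epsilon^2}\right]\right)
\]
calls.
\end{corollary}
\begin{proof}
For the upper bound, we use a standard covering argument, as in \cite{Caro}. At most $2s+1$ ancillas are used, and $U(4)$ has an $\eta$-net of size $O(1/\eta)^{16}$ in operator norm. Take $\eta$ to be a small multiple of $\epsilon^2/s$. Rounding each gate partitions the given subset into $2^{O(s\log(\ell s/\epsilon))}$ cells, within which errors differ by at most $\epsilon^2/2$. Choose one classifier from each cell, and apply Theorem \ref{thm:upper} with accuracy $\epsilon/2$ and promise $\min\{1,\nu+\epsilon^2/2\}$.

For the lower bound, we implement the concepts of Section \ref{sec:lower}, whose inputs fit in $O(\log n)$ qubits. Horner's rule computes $h_x$ into ancillas with $O(K\log^2n)=O(d\log n)$ gates. Controlled on the key, a further $O(\log n)$ gates move the index $i$ to a fixed value and undo the signs $\sigma_0,\sigma_1$. What remains is a fixed unitary on the span of three basis states and the computation of the output bit, which take $O(\log n)$ gates. Each concept thus uses $O(d\log(d/\epsilon))$ gates. Let $d$ be a small multiple of $s/\log(s/\epsilon)$. A learner for $\ccc_{\ell,s}$ is then a learner for the class of Theorem \ref{thm:lower}, and the bound follows.
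\end{proof}

In particular, if some network with $s$ gates classifies the data perfectly, then about $s/\epsilon^{2/3}$ runs of the data-generating circuit and its inverse suffice to reach error $\epsilon$. No training method improves this exponent in general.

\end{document}
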